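# On the Modified Lagrangians for Which the Gradient Method Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrow and Hurwicz made the continuous-time gradient method converge on linear programs by replacing each constraint $g\ge0$ with $\rho(g)\ge0$, where $\rho$ is strictly concave. We determine exactly which $\rho$ serve this purpose, among strictly increasing $C^2$ functions with $\rho(0)=0$ and $\rho'(0)>0$. The condition is that $\rho(w)/w$ be nonincreasing, and not constant near $0$. It allows nonconcave $\rho$, and it suffices for every $C^2$ concave program that has a Kuhn–Tucker pair. For every other $\rho$ in the class we construct a linear program with a unique solution on which the method fails from an open set of initial points. This covers the cubic modification used in the original RAND computations, for which the failure also survives every small change in the coefficients of the program.

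## 1. The Gradient Method for a Modified Lagrangian.

Let $f,g_1,\dots,g_m$ be concave $C^2$ functions on $\mathbb R^n$, and let $X=\{x: x_i\ge0,\ i\in N'\}$, where $N'$ may be empty. The problem is to maximize $f$ over $X$ subject to $g(x)\ge0$. We call $(\hat x,\lambda)$ a *Kuhn–Tucker pair* if $\hat x$ is feasible, $\lambda\ge0$, $\lambda\cdot g(\hat x)=0$, and $\hat x$ maximizes $f+\lambda\cdot g$ over $X$.

**Definition.** A *modifier* is a strictly increasing $C^2$ function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0$ and $\rho'(0)>0$. Its *quotient* is $q(w)=\rho(w)/w$, with $q(0)=\rho'(0)$.

The gradient process for the expression $f+\sum_j y_j\rho(g_j)$ is

$$\dot x=\nabla f(x)+\sum_j y_j\,\rho'(g_j(x))\,\nabla g_j(x),\qquad \dot y_j=-\rho(g_j(x)).\tag{1}$$

It runs on $X\times\mathbb R^m_+$ under the *corner rule*: when a variable required to be nonnegative is zero, a negative velocity is replaced by zero. Solutions are absolutely continuous and satisfy the equations almost everywhere.

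A nonnegative variable $p$ whose uncorrected velocity is $\nu(t)$ obeys Skorokhod's reflection formula,

$$p(t)=\max\Big\{p(0)+\int_0^t\nu,\ \max_{0\le s\le t}\int_s^t\nu\Big\}.\tag{2}$$

The right side is Lipschitz in $p(0)$ and in $\nu\in L^1$. For locally Lipschitz fields, the arguments of Picard and Gronwall therefore give local existence and uniqueness. They also give continuous dependence, on finite time intervals, on the initial point and on locally uniform changes of the field.

With $\rho(w)=w$ the process can oscillate forever on a linear program. Theorem B of Arrow and Hurwicz [1] states that $x(t)$ converges if $\rho$ is strictly concave, for analytic problems with a unique maximizer and a constraint qualification; see also [2]. Feijer and Paganini [3] took up the device for network problems. Cherukuri, Mallada and Cortés [4] justified the use of the invariance principle under the corner rule. Holding and Lestas [5] described the limit sets for general concave-convex functions and applied the description to modification methods. In these results the Lagrangian is concave in $x$.

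## 2. Other Kinds of Modification.

Marschak's computations in the appendix to [1] used

$$\rho(w)=1-(1-w)^{1+\eta},\tag{3}$$

mostly with $\eta=2$. This cubic is concave only for $w\le1$. Arrow and Hurwicz accordingly guarantee convergence only if every $g_j$ stays below $1$, and they do not decide whether the process can actually fail. More generally, one may ask how much of the concavity of $\rho$ is needed. We continue the lettering of the theorems in [1].

**Theorem C.** *For a modifier $\rho$, the following are equivalent.*

*(a) The quotient $q$ is nonincreasing on $\mathbb R$ and is not constant on any neighborhood of $0$.*

*(b) For every $C^2$ concave program that has a Kuhn–Tucker pair, every trajectory of (1) converges, and $x(t)$ tends to a maximizer.*

*(c) For every linear program with a unique maximizer and a strictly feasible point, $x(t)$ tends to the maximizer for a dense set of initial points.*

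Condition (a) is weaker than strict concavity. For instance, it holds for the modifier $w(2-\tanh w)$, which is strictly convex for large $w$. The main work is to show that no further weakening is possible. Sufficiency is Theorem D in section 3. Necessity rests on Theorem E in section 6, which also applies to (3) for every positive even $\eta$.

The sufficiency proof uses the distance function of [1] and an invariance argument of the kind used in [3–5]. It needs concavity inequalities only toward one point, an idea familiar from star-convex minimization [6].

The necessity proof is related to the converse passivity theorems of Khong and van der Schaft [7], which deduce that a system is passive from its stability in feedback with all passive systems. Here the destabilizing system cannot be chosen freely. It must be the gradient process of a finite linear program, with the same $\rho$ in every constraint. Seiler and Carrasco [8] construct periodic orbits by choosing a nonlinearity to fit a given linear system, whereas our nonlinearity is prescribed. The correlation (7) below is the one underlying the multipliers of Zames and Falb [9], and section 5 uses the classical method of averaging.

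## 3. The Concave Case: Global Convergence.

In this section each constraint may have its own modifier $\rho_j$.

**Theorem D.** *Suppose that a $C^2$ concave program has a Kuhn–Tucker pair and that each modifier $\rho_j$ satisfies (a). Then every trajectory exists for all $t\ge0$ and converges. Its limit $(x^*,y^*)$ gives a Kuhn–Tucker pair with $\lambda_j^*=\rho_j'(0)y_j^*$.*

*Proof.* Condition (a) gives $\rho_j(w)\le\rho_j'(0)w$. It also shows that

$$d_j(w)=\rho_j(w)-w\rho_j'(w)$$

is nonnegative, since $d_j(w)=-w^2q_j'(w)$ for $w\ne0$.

Take any Kuhn–Tucker pair $(\hat x,\lambda)$. Put $\hat y_j=\lambda_j/\rho_j'(0)$, $w_j=g_j(x)$, and $D=|x-\hat x|^2+|y-\hat y|^2$. The corner rule can only lower $\dot D$. Concavity of $f$ and the $g_j$, with $g_j(\hat x)\ge0$, gives

$$\begin{aligned}\tfrac12\dot D&\le f(x)-f(\hat x)+\sum_jy_j\rho_j'(w_j)w_j-\sum_j(y_j-\hat y_j)\rho_j(w_j)\\&\le f(x)+\lambda\cdot g(x)-f(\hat x)-\sum_jy_jd_j(w_j)\\&\le-\sum_jy_jd_j(w_j).\end{aligned}\tag{4}$$

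The trajectory is therefore bounded and exists for all $t\ge0$. Its limit set $\Lambda$ is nonempty, compact and forward invariant, and $D$ is constant on $\Lambda$.

Consider a trajectory in $\Lambda$. By (4), $y_jd_j(w_j)=0$ along it. On a time interval where $y_j>0$, the function $d_j$ thus vanishes on the range of $w_j$. If $w_j$ took both signs there, $q_j$ would be constant near $0$. Hence $y_j$ is monotone on every interval on which it is positive. In particular, it cannot be positive between two of its zeros. So $y_j$ is eventually zero or eventually monotone, and $y$ tends to some $y^*$.

Passing to the limit set of this trajectory, we obtain a trajectory in $\Lambda$ with $y\equiv y^*$. Along it $g_j(x)\ge0$, with equality whenever $y_j^*>0$. Its $x$-component therefore follows the gradient process of the concave function $L=f+\lambda^*\cdot g$, and $\dot L=|\dot x|^2$.

Since $L$ is bounded along the trajectory, there are times $t_k$ at which the equation holds and $\dot x(t_k)\to0$. For every $x'\in X$,

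$$L(x')-L(x(t_k))\le\nabla L(x(t_k))\cdot(x'-x(t_k))\le\dot x(t_k)\cdot(x'-x(t_k)).$$

A limit point $x^*$ of $x(t_k)$ thus maximizes $L$ over $X$. It follows that $(x^*,\lambda^*)$ is a Kuhn–Tucker pair and $(x^*,y^*)\in\Lambda$. The distance function of this pair is nonincreasing along the original trajectory and has lower limit zero. ∎

## 4. The Response of a Single Constraint.

In sections 4 and 5 we suppose that $q$ fails to be nonincreasing. We also take $\rho'(0)=1$. This loses nothing, because multiplying $\rho$ and $f$ by the same positive constant only rescales time.

There is $w_0\ne0$ with $q'(w_0)>0$, that is, $w_0\rho'(w_0)>\rho(w_0)$. In particular $\rho$ is not concave. The elasticity $E(w)=w\rho'(w)/\rho(w)$ tends to $1$ at $0$, while $E(w_0)>1$ if $w_0>0$ and $E(w_0)<1$ if $w_0<0$. We can therefore fix $\alpha,\beta,w^*$ with

$$\alpha<0<\beta,\qquad E(\beta)>E(\alpha),\qquad\rho''(w^*)>0.\tag{5}$$

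An *input* is a $2\pi$-periodic $C^2$ function $w(t)$, to be thought of as the value of a constraint along a trajectory. Its *response* on $[0,2\pi]$ is

$$y(t)=\max_{0\le s\le t}\int_s^t-\rho(w),\qquad u(t)=y(t)\rho'(w(t)).\tag{6}$$

Thus $y$ is the multiplier started at zero, and $u$ is the coefficient of $\nabla g$ in (1).

**Definition.** An input is *closed* if

$$w(0)\ge0,\qquad\int_0^{2\pi}w\ge0,\qquad\int_s^{2\pi}\rho(w)\ge0\quad(0\le s<2\pi).$$

It is *strictly closed* if all these inequalities are strict.

Adding a positive constant to a closed input makes it strictly closed. Strict closedness persists under uniformly small changes: the input stays positive near $2\pi$, and for the remaining $s$ the last integral has a positive minimum.

For a closed input $y(2\pi)=0$, and we extend $y$ and $u$ periodically. Writing $\Delta w(t)=w(t+\tau)-w(t)$, put

$$\Gamma_w(\tau)=\int_0^{2\pi}\Delta u\,\Delta w\,dt=\int_0^{2\pi}u(t)\,[2w(t)-w(t+\tau)-w(t-\tau)]\,dt.\tag{7}$$

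We shall obtain sustained oscillations from a combination of these functions that is positive at every nonzero lag.

**Lemma 1.** *There are finitely many strictly closed trigonometric polynomials $V_j$, positive rationals $\mu_j$, and $c>0$ such that*

$$\sum_j\mu_j\Gamma_{V_j}(\tau)\ge c\tau^2,\qquad0\le\tau\le\pi.$$

*Proof.* Pulses of many widths will handle all but the shortest lags, and a rapid ripple will handle those.

*Pulses.* Consider the step function equal to $\alpha$ for a time $1/|\rho(\alpha)|$ and then to $\beta$ for a long time. Its multiplier rises linearly to $1$ and falls linearly to $0$. Hence

$$\int uw=\tfrac12\,(E(\beta)-E(\alpha))>0.$$

Round off the two steps with smooth cutoffs and rescale time. This gives a smooth function $\varphi$ supported in $[0,1]$, first nonpositive and then nonnegative, with

$$\int\varphi>0,\qquad\int\rho(\varphi)>0,\qquad \gamma_0:=2\int u\varphi>0.$$

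By the sign pattern, $\int_s^1\rho(\varphi)\ge0$ for all $s\in[0,1]$, so its response $u$ is supported in $[0,1]$. The function

$$G(\tau)=\gamma_0^{-1}\int_{\mathbb R}u(t)\,[2\varphi(t)-\varphi(t+\tau)-\varphi(t-\tau)]\,dt$$

equals $1$ for $\tau\ge1$ and satisfies $|G(\tau)|\le C_0\tau^2$.

For an integer $\ell\ge0$, let $\varphi_\ell$ be the closed input equal to $\varphi(2^\ell t)$ on $[0,2\pi]$. Its response is $2^{-\ell}u(2^\ell t)$. Since $1+\pi<2\pi$, other periods contribute nothing to (7), and

$$\Gamma_{\varphi_\ell}(\tau)=\gamma_04^{-\ell}G(2^\ell\tau),\qquad0\le\tau\le\pi.$$

Let $N_L(\tau)$ count the $\ell\in\{0,\dots,L\}$ with $2^\ell\tau\ge1$. Summing a geometric series over the other $\ell$ gives, with $C_1=4C_0/3$,

$$\sum_{\ell=0}^LG(2^\ell\tau)\ge N_L(\tau)-C_1\min(1,4^L\tau^2).\tag{8}$$

*The ripple.* Choose $\theta\in(0,1]$ with $\rho''>0$ on $[w^*-\theta,w^*+\theta]$. Let $M$ be the maximum of $|\rho(w)|$ for $|w|\le|w^*|+2$. For small $\epsilon>0$, take a smooth input $\chi_0$, bounded in absolute value by $|w^*|+1$, such that on $[0,2\pi]$:

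- $\chi_0=1$ outside $[1,1+3\epsilon]$;
- $\chi_0=-1$ on $[1+\epsilon,1+2\epsilon]$;
- $\chi_0=w^*$ on an open interval $J$ lying to the right of $1+2\epsilon$, within distance $\epsilon|\rho(-1)|/(2M)$ of that point.

Let $\chi\not\equiv0$ be smooth, with compact support in $J$ and $|\chi|\le\theta$, and extend it periodically. Put $w^k=\chi_0+\chi\cos kt$. Fix $\epsilon$ so small that $w^k$ is closed for every positive integer $k$. The multiplier of $w^k$ is $M$-Lipschitz, and it is at least $\epsilon|\rho(-1)|/2$ on $J$.

In the next estimates the positive constants do not depend on $k$. For $w=w^k$,

$$\Delta u\,\Delta w=y(t+\tau)\,\Delta[\rho'(w)]\,\Delta w+\rho'(w(t))\,\Delta y\,\Delta w.$$

Suppose $\tau$ is less than the distance, modulo $2\pi$, from the support of $\chi$ to the complement of $J$. If $t$ or $t+\tau$ lies in that support, both lie in $J$. The first term is then at least $c(\Delta w)^2$, and the second is at least $-C\tau|\Delta w|$. Otherwise $\Delta w=O(\tau)$ and both terms are $O(\tau^2)$. In either case, with new constants,

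$$\Delta u\,\Delta w\ge c(\Delta w)^2-C\tau^2.$$

After enlarging $C$, this holds for all $\tau\le\pi$, because $u$ and $w$ are uniformly bounded. Moreover,

$$\Delta w=-2\chi(t)\sin(k\tau/2)\sin(kt+k\tau/2)+O(\tau),$$

and $\int\chi^2\sin^2(kt+s)\,dt\to\frac12\int\chi^2$ uniformly in $s$. Hence, for all large $k$,

$$\Gamma_{w^k}(\tau)\ge c_2\sin^2(k\tau/2)-C_2\tau^2,\qquad0\le\tau\le\pi.\tag{9}$$

*Combination.* Fix an integer $L_0\ge C_1+1$ and put $\kappa=\pi^2(4^{L_0}C_1+1)/c_2$. For large $L$ let $k=2^{L-L_0}$ and

$$\Gamma(\tau)=\sum_{\ell=0}^LG(2^\ell\tau)+\kappa\Gamma_{w^k}(\tau).$$

If $\tau\le1/k$, then $\sin^2(k\tau/2)\ge k^2\tau^2/\pi^2$. So (8) and (9) give $\Gamma(\tau)\ge(k^2-\kappa C_2)\tau^2$.

If $\tau\ge1/k$, then $N_L(\tau)\ge L_0+1$ and

$$\Gamma(\tau)\ge N_L(\tau)-C_1-\kappa C_2\tau^2.$$

This is at least $1$ when $\kappa C_2\tau^2\le1$. On the remaining range $\tau$ is bounded away from zero independently of $L$, so $N_L(\tau)\to\infty$ uniformly. Thus $\Gamma(\tau)\ge\tau^2/\pi^2$ on $[0,\pi]$ for large $L$.

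Finally, by (6) and the second expression in (7), $\Gamma_w(\tau)/\tau^2$ depends continuously on the closed input $w$ in the $C^2$ norm, uniformly for $0<\tau\le\pi$. Add a small positive constant to each input, approximate the results in $C^2$ by trigonometric polynomials, and approximate the weights by rationals. ∎

## 5. A System with Sustained Oscillations.

We now generate the inputs $V_j$ by harmonic oscillators, and add constraints that hold the oscillators near the desired motion. For the moment, the oscillators and the added constraints will be unmodified.

Let $K\ge1$ bound the degrees of the $V_j$. Give $\mathbb C^{2K}$ the real inner product $\langle\xi,\xi'\rangle=\operatorname{Re}\sum_l\xi_l\overline{\xi'_l}$, and put

$$\Omega=\operatorname{diag}(1,1,2,2,\dots,K,K),\qquad\zeta=(1,i,\dots,1,i),\qquad\psi_\xi(t)=\operatorname{Re}(e^{-i\Omega t}\xi).$$

The map $\xi\mapsto\psi_\xi$ is injective, and

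$$\psi:=\psi_\zeta=(\cos t,\sin t,\dots,\cos Kt,\sin Kt).$$

Every real trigonometric polynomial of degree at most $K$ is uniquely of the form $b+a\cdot\psi$, where $b$ is its mean. For real $a$,

$$a\cdot\psi_\xi(t)=\langle e^{i\Omega t}a,\xi\rangle.\tag{10}$$

Let $\omega=-i\Omega\zeta$, so that $\psi_\omega=\dot\psi$, and let $H=\omega^\perp$. Write $\zeta_k$ for the vector that agrees with $\zeta$ in the $k$-th pair of coordinates and is zero elsewhere. Then $a\cdot\psi_{\zeta_k}$ is the $k$-th harmonic of $b+a\cdot\psi$.

**Definition.** A *wall* is a nonnegative trigonometric polynomial $W=b+a\cdot\psi$ whose only zero in $[0,2\pi]$ is a point $t_0\in(0,2\pi)$. Its *normal* is $e^{i\Omega t_0}a$.

For a wall and its perturbations, response and closedness are defined with the identity in place of $\rho$. Every wall is then strictly closed.

If $P=b+a\cdot\psi$ is a wall or one of the $V_j$, let $u_P(\cdot\,;\xi)$ be the response to $P+a\cdot\psi_\xi$. Put

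$$F_P(\xi)=\int_0^{2\pi}u_P(t;\xi)\,e^{i\Omega t}a\,dt.$$

This is continuous in $\xi$. It will be the first-order effect of the constraint on the oscillators over one period.

**Lemma 2.** *There are finitely many walls $W_l$, a real symmetric matrix $S$ commuting with $\Omega$, an integer $\mu>0$, and $r\in(0,\frac14)$ with the following properties. The perturbed inputs associated with the $V_j$ and $W_l$ are strictly closed for $|\xi|\le r$, and*

$$\Psi(\xi)=\sum_j\mu_jF_{V_j}(\xi)+\mu\sum_lF_{W_l}(\xi)-2\pi iS(\zeta+\xi)$$

*satisfies $\langle\Psi(\xi),\xi\rangle<0$ for all $\xi\in H$ with $|\xi|=r$.*

*Proof. The normals span $H$.* They lie in $H$ by (10), since $\dot W(t_0)=0$. Let $\xi$ be orthogonal to all of them. Fix $t_0\in(0,2\pi)$ and a real vector $a\perp\dot\psi(t_0)$. For large $A$, both

$$A(1-\cos(t-t_0))\quad\text{and}\quad A(1-\cos(t-t_0))+a\cdot(\psi(t)-\psi(t_0))$$

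are walls. Subtracting their normals gives $a\cdot\psi_\xi(t_0)=0$. Hence $\psi_\xi(t)=c(t)\dot\psi(t)$ on $(0,2\pi)$ for a scalar function $c$.

In the first two coordinates this says that a constant real matrix sends $(\cos t,\sin t)$ to $c(t)(-\sin t,\cos t)$. That matrix must be skew, so $c$ is constant and $\xi=c\omega$. We can therefore choose walls $W_1,\dots,W_p$ whose normals $n_1,\dots,n_p$ span $H$.

*Balancing the harmonics.* Put $F=\sum_j\mu_jF_{V_j}$. By (7) and (10),

$$\sum_j\mu_j\Gamma_{V_j}(\tau)=2\sum_{k=1}^K\langle F(0),\zeta_k\rangle(1-\cos k\tau).$$

Set $P_k=\langle F(0)+\theta\sum_{l=1}^pn_l,\zeta_k\rangle$. By Lemma 1, for small $\theta>0$ we have $\sum_kP_k(1-\cos k\tau)>0$ on $(0,\pi]$. Consequently

$$W_0(t)=\sum_kP_k\,(1-\cos k(t-\pi))$$

is a wall with its zero at $\pi$. By (10), its normal satisfies $\langle n_0,\zeta_k\rangle=-P_k$. Therefore

$$R=F(0)+n_0+\theta\sum_{l=1}^pn_l$$

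is orthogonal to every $\zeta_k$.

The map $S_k\mapsto iS_k(1,i)^T$ is injective on the three-dimensional space of real symmetric $2\times2$ matrices. Its image is orthogonal to $(1,i)^T$, so it is the whole real orthogonal complement of that vector in $\mathbb C^2$. Hence there is a block diagonal real symmetric $S$ with $2\pi iS\zeta=R$. It commutes with $\Omega$. The function $\Phi(\xi)=F(\xi)-2\pi iS(\zeta+\xi)$ now satisfies

$$\Phi(0)=-n_0-\theta\sum_{l=1}^pn_l.$$

*Choice of $r$ and $\mu$.* Since $n_1,\dots,n_p$ span $H$, there is $\gamma>0$ such that $\langle\Phi(0),\xi\rangle\le-\gamma|\xi|$ whenever $\xi\in H$ and $\langle n_l,\xi\rangle\ge0$ for $l=0,\dots,p$. Choose $r\in(0,\frac14)$ so that, for $|\xi|\le r$, all the inputs remain strictly closed and $|\Phi(\xi)-\Phi(0)|<\gamma$. On the sphere $|\xi|=r$ in $H$ we then have

$$\langle\Phi(\xi),\xi\rangle<0\quad\text{or}\quad\langle n_l,\xi\rangle<0\ \text{ for some }l.\tag{11}$$

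Consider a wall $W_l=b+a\cdot\psi$, with perturbed input $w=W_l+a\cdot\psi_\xi$ and multiplier $y$. We have $y\dot y=-yw$ almost everywhere and $y(0)=y(2\pi)=0$. Thus $\int yw=0$, and

$$\langle F_{W_l}(\xi),\xi\rangle=\int_0^{2\pi}y\,(w-W_l)=-\int_0^{2\pi}y\,W_l\le0.$$

If $\langle n_l,\xi\rangle<0$, then $w$ is negative at the zero of $W_l$. In that case $y>0$ on an interval, and the inequality is strict.

So $\sum_l\langle F_{W_l}(\xi),\xi\rangle$ is nonpositive on the sphere. By (11), it is negative on the compact subset where $\langle\Phi(\xi),\xi\rangle\ge0$. Any sufficiently large $\mu$ completes the proof. ∎

We express the oscillation in a form that survives perturbation. Consider a locally Lipschitz system under the corner rule, with its state divided as $(p,y)$. Here $p$ includes the variables $x$, and $y$ consists of nonnegative variables. Let $U$ be an open set of values of $p$ in which no coordinate of $p$ is at a corner.

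**Definition.** Let $s$ be a nonconstant affine function of $p$, and let $C$ be a compact convex subset of $\{s=0\}$ with nonempty interior in that hyperplane. We call $C$ a *trap in $U$* if there are $0<h<h'<\pi$ such that every trajectory from $C\times\{0\}$ exists on $[0,2\pi+h']$ and satisfies the following conditions.

1. We have $p(t)\in U$ throughout, and $x_1(\pi)<x_1(0)$.
2. For $|t-2\pi|\le h'$, each $y_j$ is zero and its uncorrected velocity is negative.
3. For $|t-2\pi|\le h$, the function $s(p(t))$ has positive derivative. It vanishes at an interior point $T$ of this interval, and $p(T)$ lies in the relative interior of $C$.

**Lemma 3.** *A trap remains a trap under sufficiently small locally uniform changes of the field. A system with a trap has a periodic trajectory with $x$ nonconstant. It also has a nonempty open set of initial points from which $p(t)$ stays in $U$ for all $t\ge0$ and $x(t)$ does not converge.*

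*Proof.* Take a trajectory, of the same or a nearby system, that is uniformly close to one from $C\times\{0\}$. Each $y_j$ is small at time $2\pi-h'$. Its uncorrected velocity stays below a negative constant until time $2\pi+h'$. Hence $y=0$ exactly for $|t-2\pi|\le(h+h')/2$. The remaining requirements are open conditions, and they hold uniformly by compactness. This proves the first assertion. It also shows that every trajectory starting near $C\times\{0\}$ reaches that set.

From $C\times\{0\}$ a trajectory returns to the same set indefinitely. After each return, $x_1$ falls by at least a fixed positive amount in time $\pi$, so $x$ cannot converge. By condition 3 the return map is continuous, and Brouwer's theorem gives it a fixed point. ∎

List all the $V_j$ and $W_l$ as $b_j+a_j\cdot\psi$, using a single index $j$. Each $b_j$ is positive. For the $V_j$ put $\sigma_j=\rho$ and $m_j=\varepsilon\mu_j$. For the walls let $\sigma_j$ be the identity and $m_j=\varepsilon\mu$.

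Let $B=\Omega+\varepsilon S$ and $w_j=b_j+a_j\cdot x$, and let $\mathbf 1$ be the vector of ones. Consider

$$\dot x=B(v-3\cdot\mathbf 1)+\sum_jm_jy_j\sigma_j'(w_j)a_j,\qquad\dot v=-Bx,\qquad\dot y_j=-\sigma_j(w_j),\tag{12}$$

with the corner rule on $y$. Put $p=(x,v)$ and $z=x+i(v-3\cdot\mathbf 1)$.

**Lemma 4.** *For small $\varepsilon>0$, the set $C=\{z=\zeta+\xi:\xi\in H,\ |\xi|\le r\}$ is a trap for (12) in*

$$U=\{(x,v):|x|<K+1,\ v_l>1\text{ for all }l\}.$$

*Proof.* Take $s=\langle z-\zeta,\omega\rangle$. All the following estimates are uniform in $\xi$.

For $\varepsilon=0$ we have $z(t)=e^{-i\Omega t}(\zeta+\xi)$, and condition 1 holds because $r<\frac14$. The inputs $w_j(t)$ are strictly closed. Hence there are $h_0,c>0$ such that $w_j\ge c$ for $|t-2\pi|\le h_0$, and $\int_{t'}^{2\pi}\sigma_j(w_j)\ge c$ for $0\le t'\le2\pi-h_0$. By (2), condition 2 follows for a sufficiently small $h'<h_0$. Because these margins are positive, conditions 1 and 2 persist for small $\varepsilon$.

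At $\varepsilon=0$ and $t=2\pi$, we have $s=0$ and

$$\dot s=|\omega|^2-\langle i\Omega\xi,\omega\rangle>0,$$

since $|\Omega\xi|\le Kr<|\omega|$. For a small fixed $h$ and all small $\varepsilon$, the crossing required in condition 3 therefore exists, at a time $T=2\pi+O(\varepsilon)$.

To locate it, put $Z=e^{i\Omega t}z$. Since $S$ commutes with $\Omega$,

$$\dot Z=-i\varepsilon SZ+\sum_jm_jy_j\sigma_j'(w_j)\,e^{i\Omega t}a_j.$$

On $[0,2\pi]$, both $Z$ and the responses differ by $O(\varepsilon)$ from their values for $\varepsilon=0$. Integration gives

$$z(2\pi)=\zeta+\xi+\varepsilon\Psi(\xi)+O(\varepsilon^2).$$

Between the times $2\pi$ and $T$ we have $y=0$ and $\dot z=-iBz$. Thus

$$z(T)-\zeta=\xi+\varepsilon\Psi(\xi)+(T-2\pi)(\omega-i\Omega\xi)+O(\varepsilon^2).$$

Both $\omega$ and $i\Omega\xi$ are orthogonal to $\xi$, so

$$|z(T)-\zeta|^2=|\xi|^2+2\varepsilon\langle\Psi(\xi),\xi\rangle+O(\varepsilon^2).$$

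By Lemma 2, $\langle\Psi(\xi),\xi\rangle$ is below a negative constant on some shell $r_0\le|\xi|\le r$ in $H$, with $r_0<r$. For small $\varepsilon$, the right side is therefore less than $r^2$ both on this shell and inside it. ∎

## 6. The Linear Case: Failure of Convergence.

Call a linear program *nondegenerate* if, at its maximizer, the gradients of the active constraints form a basis and their multipliers are positive.

**Theorem E.** *Let $\rho$ be a modifier whose quotient fails to be nonincreasing.*

*(i) There is a linear program, with a unique maximizer and a strictly feasible point, for which (1) has a periodic trajectory with $x$ nonconstant and a nonempty open set of initial points from which $x(t)$ does not converge.*

*(ii) If $\rho$ is strictly concave on a neighborhood of $0$, the program can be taken nondegenerate, and such that all these properties persist under every sufficiently small change of its coefficients.*

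*Proof.* Normalize $\rho'(0)=1$. Fix a rational $\varepsilon$ for which Lemma 4 holds and $B$ is positive definite. We must remove the unmodified constraints and the weights from (12).

For rational $\delta>0$, put $\sigma(w)=\rho(\delta w)/\delta$. Replace the identity by $\sigma$ in the walls. Then $\sigma_j(w)=\rho(\delta_jw)/\delta_j$, where $\delta_j=\delta$ for a wall and $\delta_j=1$ otherwise. With $B_l$ the rows of $B$, consider

$$\begin{aligned}\dot x&=-3B\mathbf 1+\sum_lv_l\,\sigma'(B_l\cdot x)B_l+\sum_jm_jy_j\sigma_j'(w_j)a_j,\\ \dot v_l&=-\sigma(B_l\cdot x),\qquad\dot y_j=-\sigma_j(w_j).\end{aligned}\tag{13}$$

As $\delta\to0$, this field tends locally uniformly to that of (12). By Lemma 3, we may fix $\delta$ so that $C$ is a trap for (13). In case (ii), we also take $\delta$ so small that $\sigma$ is strictly concave, with $\sigma'>0$, on an interval containing all $B_l\cdot x$ with $|x|\le K+1$.

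Choose a positive integer $Q$ for which

$$N=Q/\delta^2,\qquad N_j=Qm_j/\delta_j^2$$

are all integers.

*(i)* Use the variables $\tilde x=\sqrt Q\,x$, with $N'$ empty. The program is

$$\begin{aligned}\text{maximize }\ &-3Q\,\mathbf 1\cdot Bx\\ \text{subject to }\ &\delta B_l\cdot x\ge0&&\text{(each listed $N$ times)},\\ &\delta_j(b_j+a_j\cdot x)\ge0&&\text{(listed $N_j$ times)}.\end{aligned}$$

Since $B$ is invertible and every $b_j$ is positive, the unique maximizer is $x=0$. A small positive multiple of $B^{-1}\mathbf 1$ is strictly feasible.

Write the multipliers of the two groups as $\delta v_l^\nu$ and $\delta_jy_j^\nu$, where $\nu$ numbers the copies. In the gradient process for $\tilde x$, the velocity $\dot x$ is $1/Q$ times the $x$-gradient of the modified Lagrangian. Now $N\delta^2/Q=1$ and $N_j\delta_j^2/Q=m_j$. So $x$ obeys the first equation of (13), with $v_l$ and $y_j$ the averages over copies. Each copy of a multiplier obeys the corresponding equation of (13).

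While the $v_l^\nu$ are positive, the deviations $v_l^\nu-v_l$ are constant. If they are less than $1$ in absolute value, no $v_l^\nu$ reaches zero while $(x,v)\in U$. The process then reduces to a system in $x$, $v$ and the $y_j^\nu$. Copies $y_j^\nu$ that start at zero remain equal, so $C$ is a trap for this reduced system. Lemma 3 supplies the periodic trajectory and an open set of initial points. Letting the deviations vary gives an open set for the full process.

*(ii)* We repeat the variables as well. Take $x^1,\dots,x^N\in\mathbb R^{2K}$, with average $\bar x$, and use the variables $\tilde x^\nu=\delta x^\nu$. The program is

$$\begin{aligned}\text{maximize }\ &-3\delta^2\sum_\nu\mathbf 1\cdot Bx^\nu\\ \text{subject to }\ &\delta Bx^\nu\ge0&&(\nu=1,\dots,N),\\ &\delta_j(b_j+a_j\cdot\bar x)\ge0&&\text{(listed $N_j$ times)}.\end{aligned}$$

It is strictly feasible and has the unique maximizer $0$. Only the first group of constraints is active there. Their gradients form a basis, and their multipliers all equal $3\delta$. The program is therefore nondegenerate.

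Scale the multipliers as before. Each pair $(x^\nu,v^\nu)$ obeys (13), with $w_j=b_j+a_j\cdot\bar x$ and $y_j$ the average of the $y_j^\nu$. The last sum in the equation for $\dot x^\nu$ is thus the same for every $\nu$.

Consider two pairs $(x,v)$ and $(x^\circ,v^\circ)$ lying in $U$, and put $s_l=B_l\cdot x$ and $s_l^\circ=B_l\cdot x^\circ$. The common term cancels, leaving

$$\frac12\frac d{dt}\big(|x-x^\circ|^2+|v-v^\circ|^2\big)=-\sum_l\big[v_l\,A(s_l,s_l^\circ)+v_l^\circ A(s_l^\circ,s_l)\big],$$

where $A(s,s')=\sigma(s)+\sigma'(s)(s'-s)-\sigma(s')$. By strict concavity, the right side is negative unless $x=x^\circ$. If $x=x^\circ$ throughout a time interval, subtracting the equations for $\dot x$ gives $\sum_l(v_l-v_l^\circ)\sigma'(s_l)B_l=0$, and hence $v=v^\circ$. Two distinct pairs therefore come strictly closer over any time interval spent in $U$.

Define $z^\nu$ as in section 5, with average $\bar z$, and let

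$$C'=\{(z^1,\dots,z^N):\ \bar z\in C,\ |z^\nu-z^{\nu'}|\le r'\text{ for all }\nu,\nu'\}.$$

A trajectory that starts with all $z^\nu$ equal and all $y_j^\nu=0$ follows (13). For small $r'>0$, every trajectory from $C'\times\{0\}$ is uniformly close to such a trajectory over one revolution.

The argument of Lemma 3 then gives conditions 1 and 2, with all pairs in $U$. It also gives a transversal return of $\bar z$ to the relative interior of $C$. At that time all distances between pairs are less than $r'$. Thus $C'$ is a trap for the full process.

Lemma 3 now applies to this program and to all programs with sufficiently close coefficients. Nondegeneracy, uniqueness of the maximizer and strict feasibility also persist under small changes of the coefficients. ∎

The trajectories constructed here have bounded $x$. After a translation we may therefore impose $x\ge0$, as in Marschak's formulation, without affecting them or the maximizer.

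*Proof of Theorem C.* Theorem D shows that (a) implies (b). A solvable linear program has a Kuhn–Tucker pair, so (b) implies (c).

Suppose (a) fails. If $q$ is not nonincreasing, Theorem E contradicts (c). If $q$ is constant near $0$, maximize $-x$ subject to $g(x)=x\ge0$, with $N'$ empty. Near $(0,1/\rho'(0))$ the process is a rotation about that point, which again contradicts (c). ∎

## 7. Remarks on Computations.

For every positive even $\eta$, the function (3) is a modifier with $\rho''(0)<0$, and its quotient tends to $+\infty$ as $w\to+\infty$. Both parts of Theorem E apply. The restriction that Arrow and Hurwicz attached to (3) therefore cannot be dropped, even for generic programs and generic initial points. For odd $\eta$, (3) is not increasing and falls outside our class.

For $\eta=2$ the restriction can be relaxed. Here $q(w)=3-3w+w^2$, which decreases for $w\le\frac32$. The proof of Theorem D uses (a) only between $0$ and the values of the constraints on the closure of the trajectory. Under the other hypotheses of that theorem, Marschak's running check on $g_j$ may thus use the bound $\frac32$ in place of $1$.

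Marschak also tested his computations by watching whether the distance function $D$ decreased. By Theorem C and (4), every modifier that succeeds on all uniquely solvable linear programs makes $D$ nonincreasing. No other Lyapunov function can therefore enlarge the class.

The programs of Theorem E depend on $\rho$, and we have not estimated their size. We do not know the smallest linear program on which the cubic modification fails. All the statements above concern the continuous process, and none gives a rate of convergence.

## References

[1] Arrow, K. J., and Hurwicz, L., "On Gradient Methods for Approaching Constrained Maxima," with an appendix by T. Marschak, RAND P-1015, 1957.

[2] Arrow, K. J., Hurwicz, L., and Uzawa, H., *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[3] Feijer, D., and Paganini, F., "Stability of Primal-Dual Gradient Dynamics and Applications to Network Optimization," *Automatica* 46, 2010.

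[4] Cherukuri, A., Mallada, E., and Cortés, J., "Asymptotic Convergence of Constrained Primal-Dual Dynamics," *Systems & Control Letters* 87, 2016; arXiv:1510.02150.

[5] Holding, T., and Lestas, I., "Stability and Instability in Saddle Point Dynamics, Part II: The Subgradient Method," arXiv:1707.07351.

[6] Nesterov, Yu., and Polyak, B. T., "Cubic Regularization of Newton Method and Its Global Performance," *Mathematical Programming* 108, 2006.

[7] Khong, S. Z., and van der Schaft, A., "The Converse of the Passivity and Small-Gain Theorems for Input-Output Maps," arXiv:1707.00148.

[8] Seiler, P., and Carrasco, J., "Construction of Periodic Counterexamples to the Discrete-Time Kalman Conjecture," arXiv:2009.02468.

[9] Zames, G., and Falb, P. L., "Stability Conditions for Systems with Monotone and Slope-Restricted Nonlinearities," *SIAM Journal on Control* 6, 1968.
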